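# An Internal Model Principle for Detecting Deception in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deceptive agent must get past whatever test its observer runs, and the observer must guard against whatever controller the agent uses. We solve both sides of this problem for long-run quadratic objectives, for a fully informed agent in a linear Gaussian system with no invariant zero on the unit circle. Our main result is one explicit sequential test that restricts the agent as much as all tests together. For an $n$-state model it uses a filter of order $n+1$ per output, whose nonzero poles are the zeros of the plant, with unstable zeros reflected into the unit disc. Any second-moment behavior that escapes this test under a polynomially bounded input can be reproduced with arbitrarily small total variation from the honest output law.

For observable plants with nondegenerate estimation error we prove two further results. First, a filter that omits one of these poles can be evaded, provided the reciprocal of the corresponding zero is neither a zero nor a pole of the model. Second, bounded, persistent and exactly undetectable deception exists if and only if the plant has a *stable* zero. A private reference signal creates such a zero. In a scalar tracking model we find the exact exchange rate between control cost and the observer's estimation error.

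## I. Introduction

An observer of a linear-quadratic (LQ) controller can learn what the controller is trying to do. Kim, Zhou, Benvenuti, Hu and Hale [1] proposed that the observed agent, the blue team, respond by perturbing its inputs. The perturbation should spoil the inferences of the observer, the red team, while the red team's sequential test reports nothing unusual. They analyze a one-parameter family of linear controllers against one likelihood ratio test. They leave open what deception does to the red team's estimates, and what happens when the red team can react.

A reacting red team faces an apparently infinite task. The blue team may use nonlinear feedback, memory and private randomness, and may hide its activity in correlations at any lag. An implemented detector tracks finitely many statistics. It is not clear that any such detector can make further tests pointless.

We show that one can, as far as long-run quadratic objectives are concerned, and we identify what it must contain: a copy of the plant's zero dynamics. The zeros also decide whether undetectable deception is possible at all. Without noise, a stable zero hides only a decaying transient. With noise, the blue team can renew that transient at every step and leave the law of the observations unchanged.

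### A. Summary of Contributions

Throughout, the blue team knows the initial state and the past noise, and the plant has no zero on the unit circle.

1. We construct a finite-dimensional sequential test that depends on neither the blue team's controller nor its objective. Unless it alarms, every polynomially bounded input has its empirical second moments approach an explicit compact set $\mathcal R$ (Theorem 3). No test can exclude a point of $\mathcal R$ (Theorem 1). This gives the value of the long-run red–blue game for every quadratic objective (Corollary 1).
2. We prove that the poles of this test are necessary (Theorem 4). This needs observability, a nondegenerate estimation error, and the condition on reciprocals stated in the abstract. For a plant with such a zero, no time average of a fixed window of residuals suffices, however long the window or nonlinear the statistic.
3. Under the same observability and nondegeneracy assumptions, we show that bounded, persistent and perfectly stealthy deception exists exactly when the plant has a stable zero (Theorem 2).
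4. For the scalar model of [1] with a private autoregressive reference, we compute every pair of primary cost and red-team error that survives the test (Corollary 2).

### B. Related Works

Continuous-time relatives of [1] include a Stackelberg game in which the red team influences the deception pattern [2], and attack design with an expected log-likelihood penalty [3]. Both fix the form of the statistic.

For noise-free systems, undetectable attacks are those that excite only the zero dynamics [4]. Stealthy destabilization of stochastic systems is characterized in [5], and the stochastic meaning of the securable subspace is studied in [6].

The closest work on arbitrary detectors is that of Bai, Pasqualetti and Gupta [7]. They assume that the plant has no invariant zeros, and show that a strictly stealthy attack cannot increase one particular weighted error. Theorem 2 shows when this rigidity holds for all quadratic measures. Law-preserving attacks are known when the attacker can rewrite the transmitted innovations [8]. For finite Markov decision processes with identifiable actions, a fixed divergence budget allows only a square-root gain [9].

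Whiteness tests on innovations are classical [10]. Marelli, Sui and Fu [11] characterize stealth for ergodic outputs through the distributions of windows of every length. Theorem 3 needs one finite filter and no ergodicity.

We borrow two ideas. Filter-bank covariances are read as interpolation conditions, as in [12]. A state is split into a part predictable from the outputs and a hidden part, as in work on Gaussian feedback capacity [13]. The title refers to the principle of Francis and Wonham [14], under which a robust regulator contains a model of the signals it rejects.

### C. Notations

The open unit disc is $\mathbb D$, and a matrix is *stable* if its eigenvalues lie in $\mathbb D$. We write $(x,u)$ for stacked vectors or blocks. The blocks of a second-moment matrix $X$ are $X_{xx}$, $X_{ux}$ and $X_{uu}$. The symbol $\top$ denotes transposition without conjugation, and $\dagger$ the pseudoinverse. For $|z|\neq1$, we set $z^\flat:=z$ if $|z|<1$ and $z^\flat:=1/z$ if $|z|>1$.

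## II. Preliminaries and Problem Statements

### A. The Model

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$ satisfy

$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t+Fw_t. \tag{1}$$

The $w_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $x_0\sim\mathcal N(0,\Sigma)$. The red team observes $y$. The input $u$ is the blue team's deviation from its honest control, so the null hypothesis is $\mathsf H_0:u\equiv0$.

A *controller* chooses $u_t$ as any measurable function of $x_0,w_0,\dots,w_{t-1}$ and an independent private seed. We write

$$s_t:=(x_t,u_t),\quad \bar A:=[A\ \ B],\quad \bar C:=[C\ \ D],\quad \hat X_T:=\frac1T\sum_{t<T}s_ts_t^\top .$$

Every time-averaged quadratic form in $s_t$ is a linear function of $\hat X_T$.

**Assumption 1.** The matrix $A$ is stable, and under $\mathsf H_0$ the $y_t$ are i.i.d. $\mathcal N(0,I)$.

**Remark 1.** This is the usual innovations normalization. Suppose the red team has a stable Kalman predictor for the honest closed loop, in steady state and with nonsingular innovation covariance. Take $x_t$ to be its error and $y_t$ its normalized innovation. Then (1) and Assumption 1 hold, and the invariant zeros are unchanged.

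The state of any stable filter of $y$ may be appended to $x$, which adds the poles of that filter to the zeros. For a stable honest closed loop, this brings the red team's estimate and the physical state into $s_t$.

### B. Invariant Zeros

A number $z\in\mathbb C$ is a *zero* if $R(z)$ has a nontrivial kernel, where

$$R(z):=\begin{bmatrix}A-zI&B\\C&D\end{bmatrix},\qquad P(\lambda):=\begin{bmatrix}I-\lambda A&-\lambda B\\C&D\end{bmatrix}.$$

For $\lambda\ne0$, the matrices $P(\lambda)$ and $R(1/\lambda)$ have the same kernel.

**Assumption 2.** No zero lies on the unit circle.

Assumptions 1 and 2 are in force throughout. The next one is used only where stated.

**Assumption 3.** The pair $(A,C)$ is observable and $\Sigma\succ0$.

Let $\psi$ be the greatest common divisor of the minors of $P$ of order $n+m$. It has no root on the unit circle, and $\deg\psi\le n$ because only $n$ rows of $P$ depend on $\lambda$. The reciprocals $z_1,\dots,z_r$ of its nonzero roots are the nonzero zeros, listed with multiplicity. Adjugates and Bézout's identity give a polynomial matrix $L$ with

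$$L(\lambda)P(\lambda)=\psi(\lambda)I. \tag{2}$$

Call a sequence $q_k=(x_k,u_k)$, $k\ge0$, *silent* if $x_{k+1}=\bar Aq_k$ and $\bar Cq_k=0$ for all $k$. As formal power series this reads $P\sum_k q_k\lambda^k=(x_0,0)$. By (2), a silent sequence is determined by its initial state.

Let $\mathcal V\subseteq\mathbb R^n$ be the space of initial states of square-summable silent sequences. The sequence starting at $v\in\mathcal V$ has the form $q_k=Q\Gamma^kv$, with linear maps

$$Qv=(v,Gv),\qquad \Gamma=A+BG:\mathcal V\to\mathcal V.$$

The eigenvalues of $\Gamma$ are exactly the zeros in $\mathbb D$.

### C. Sequential Tests

**Definition 1.** A *test of level $a$* is a stopping time $\tau$ of the observations with $\mathbb P_{\mathsf H_0}(\tau<\infty)\le a$. The event $\{\tau<\infty\}$ is an alarm.

A controller is *$\eta$-stealthy* if, for every $T$, the law of $(y_0,\dots,y_{T-1})$ is within total variation $\eta$ of its law under $\mathsf H_0$. It is *perfectly stealthy* if it is $0$-stealthy.

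Against an $\eta$-stealthy controller, every test of level $a$ alarms with probability at most $a+\eta$ over the whole infinite horizon. This includes tests designed with knowledge of the controller, though not of its seed.

### D. Problem Statements

**Problem 1.** Determine which limits of $\hat X_T$ the blue team can produce while evading every test.

**Problem 2.** Decide whether a finite-dimensional detector can exclude all other limits, and determine what it must contain.

**Problem 3.** Quantify the damage to the red team's estimate of private data in the blue team's cost.

## III. Blue Team Control Design

This section treats Problem 1.

### A. The Stealth Region

For a symmetric matrix $X$ of order $n+m$, put

$$J(X):=\bar AX\bar C^\top+EF^\top .$$

If $X=\mathbb E s_ts_t^\top$, then $J(X)=\mathbb E x_{t+1}y_t^\top$.

**Definition 2.** The *stealth region* $\mathcal R$ is the set of symmetric $X$ such that

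$$X_{xx}=\bar AX\bar A^\top+EE^\top,\qquad \bar CX\bar C^\top+FF^\top=I, \tag{3}$$

the columns of $J=J(X)$ lie in $\mathcal V$, and

$$X\succeq W:=\sum_{k\ge0}(Q\Gamma^kJ)(Q\Gamma^kJ)^\top. \tag{4}$$

Whatever one output reveals about the state must never reappear in a later output, so it has to travel along the zero dynamics. The matrix $W$ is the covariance accumulated there, and (4) says that it cannot exceed the total.

By the Cayley–Hamilton theorem, $W$ is a finite sum of terms $MM^\top$ with $M$ affine in $X$. A Schur complement therefore turns (4) into a linear matrix inequality.

**Theorem 1 (Attainability).** *The set $\mathcal R$ is nonempty and compact. For every $X\in\mathcal R$ and $\eta>0$, there is an $\eta$-stealthy linear controller, using private Gaussian randomness, under which $\hat X_T\to X$ almost surely.*

*Proof.* See Appendix B. ∎

### B. When Deception Is Possible

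**Theorem 2 (Stable zeros).**

*(a) If no zero lies in $\mathbb D$, then $\mathcal R$ is a single matrix, and that matrix has $X_{uu}=0$.*

*(b) Under Assumption 3, there is a perfectly stealthy controller with*

$$\sup_t\mathbb E\|s_t\|^2<\infty\qquad\text{and}\qquad\inf_t\mathbb E\|u_t\|^2>0$$

*if and only if some zero lies in $\mathbb D$.*

*Proof.* See Appendix C. ∎

The controller in (b) maintains a fictitious honest state. At each step it redraws that state along $\mathcal V$ from the red team's own posterior, and sends the discrepancy into the zero dynamics. Unstable zeros, which drive the classical destabilizing attacks, give no bounded persistent deception by themselves.

## IV. The Red Team's Detection Problem

This section treats Problem 2. A *filter* is a recursion

$$\zeta_{t+1}=\Phi\zeta_t+\Lambda y_t,\qquad \zeta_0=0, \tag{5}$$

with real matrices and $\Phi$ stable.

### A. One Test Suffices

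Define

$$\chi(\lambda):=\lambda^{\,n+1-r}\prod_{i=1}^r(\lambda-z_i^\flat). \tag{6}$$

Let $(\Phi_0,b)$ be a controllable single-input pair of order $n+1$ with characteristic polynomial $\chi$. The *zero filter* is (5) with $\Phi=\Phi_0\otimes I_p$ and $\Lambda=b\otimes I_p$. With this filter, set

$$M_T:=\sum_{t<T}\big[\,y_ty_t^\top-I\quad y_t\zeta_t^\top\,\big],\qquad \tau_*:=\inf\{T\ge1:\|M_T\|>cT^{3/4}\}. \tag{7}$$

The second block correlates the residual with a pattern, as the likelihood ratio in [1] does. Here the plant determines the patterns, and the red team needs no information about the blue team's plans.

**Theorem 3 (Sufficiency of the internal model).** *For each $a\in(0,1)$, the test $\tau_*$ has level $a$ when $c$ is large enough. For every controller,*

$$\operatorname{dist}(\hat X_T,\mathcal R)\to0$$

*almost surely on the event that $\tau_*=\infty$ and $\|u_t\|$ grows at most polynomially. If all zeros lie in $\mathbb D$, the growth condition can be omitted.*

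*Proof.* See Appendix D. ∎

**Corollary 1 (Value of the game).** *Let $\Theta$ be any symmetric matrix, let $v_*:=\min_{X\in\mathcal R}\operatorname{Tr}(\Theta X)$, and let $0<a<\varepsilon<1$.*

*(a) One controller has average cost $T^{-1}\sum_{t<T}s_t^\top\Theta s_t\to v_*$ almost surely, and is detected with probability at most $\varepsilon$ by every test of level $a$.*

*(b) Under every controller, the lower limit of the average cost is at least $v_*$ almost surely on the event in Theorem 3.*

*Proof.* Apply Theorem 1 with $\eta=\varepsilon-a$, and Theorem 3. ∎

The value depends on neither $a$ nor $\varepsilon$, nor on which team commits first. Since $\Theta$ may be indefinite, it can encode a primary cost minus a multiple of the red team's squared error.

### B. The Zeros Cannot Be Omitted

**Theorem 4 (Necessity of the internal model).** *Let Assumption 3 hold. Let $z\neq0$ be a zero such that $1/z$ is neither a zero nor an eigenvalue of $A$. Take any filter (5), of any dimension, for which $z^\flat$ is not an eigenvalue of $\Phi$. Then some time-invariant linear controller with Gaussian dither has both of the following properties.*

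*(a) For every function $\varphi$ integrable under the honest stationary law of $(\zeta_t,y_t)$, the average $T^{-1}\sum_{t<T}\varphi(\zeta_t,y_t)$ converges almost surely to its honest mean.*

*(b) Almost surely, $\hat X_T$ converges to a fixed matrix outside $\mathcal R$.*

*Proof.* See Appendix E. ∎

This controller beats the value of the game for some quadratic objective, and $\tau_*$ detects it with probability one. Yet no time average built on the given filter registers it.

A sliding window is a filter with nilpotent $\Phi$. So for a plant with a zero as in Theorem 4, any windowed $\chi^2$ detector or finite-lag whiteness statistic can be held at its honest long-run alarm rate or average. If the plant has $n$ distinct such zeros, all $n$ nonzero poles in (6) are needed.

**Remark 2.** Some condition on $1/z$ is required. Take $A=-D=-F=\mu\in(0,1)$, $B=C=E=\sqrt{1-\mu^2}$ and $\Sigma=1$. The zero is $1/\mu$. The matrix $R(0)$ is orthogonal, so adding the two equations in (3) already forces $X_{uu}=0$.

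## V. An Exactly Solvable Example

This section treats Problem 3 in the scalar model of [1]:

$$\mathbf v_{t+1}=\mathbf v_t+\alpha_t+Z_t,\qquad \mathbf p_{t+1}=\mathbf p_t+\mathbf v_t+\beta_t+Y_t .$$

The noises are independent nondegenerate Gaussians, and $\mathbf v_0=0$. The running cost is

$$\tfrac12R_\alpha\alpha_t^2+\tfrac12R_\beta\beta_t^2+\tfrac12R_v(\mathbf v_t-\bar{\mathbf v}_t)^2,$$

with positive weights. The red team observes $\mathbf v$ and $\mathbf p$. If it also knows the reference $\bar{\mathbf v}$, its residual is the deviation plus noise. Then (3) forces every undetected deviation to have zero long-run power.

Suppose instead that the reference is private, with

$$\bar{\mathbf v}_{t+1}=\phi\bar{\mathbf v}_t+\xi_t,\qquad 0<|\phi|<1,$$

where $\xi$ is independent Gaussian white noise. Let $\sigma^2>0$ be the stationary variance of the reference. The average-cost optimal control is $\beta_t=0$ and $\alpha_t=-k_v\mathbf v_t+k_r\bar{\mathbf v}_t$, where $\rho>0$ and

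$$\rho=R_v+\frac{R_\alpha\rho}{R_\alpha+\rho},\qquad k_v=\frac{\rho}{R_\alpha+\rho},\qquad k_r=\frac{\phi R_v}{\rho+(1-\phi)R_\alpha}.$$

The deviation is $u_t=(u_t^\alpha,\beta_t)$. The red team's data are equivalent to

$$o_t=k_r\bar{\mathbf v}_t+u^\alpha_t+Z_t\qquad\text{and}\qquad \beta_t+Y_t.$$

Let $\hat{\mathbf v}_t$ be its steady-state Kalman prediction of $\bar{\mathbf v}_t$, with honest error variance $\Sigma\in(0,\sigma^2)$. Take $\bar{\mathbf v}_0\sim\mathcal N(0,\Sigma)$ and $\hat{\mathbf v}_0=0$. The error system satisfies Assumptions 1–3, and its only zero is $\phi$. We append $\hat{\mathbf v}$ and $\mathbf v$ to the state as in Remark 1.

**Corollary 2 (Exchange rate).** *At every point of $\mathcal R$, the input $\beta$ has zero power. The increases in average primary cost and in the mean square of $\bar{\mathbf v}_t-\hat{\mathbf v}_t$ are*

$$\Delta_{\rm cost}=(1-\kappa)(R_\alpha+\rho)k_r^2\sigma^2,\qquad \Delta_{\rm error}=2(1-\kappa)(\sigma^2-\Sigma)$$

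*for some $\kappa\in[-1,1]$. Every such $\kappa$ is attained by a perfectly stealthy controller.*

*Proof.* See Appendix F. ∎

The input $\beta$, which carries the deception in [1], is thus of no long-run use against $\tau_*$. The input $\alpha$ buys estimation error at a fixed price, which nonlinear control cannot lower. At $\kappa=0$, the controller of Appendix F produces a trajectory that has exactly the honest law and is independent of the true reference.

## VI. Conclusion

Under Assumptions 1 and 2, a filter carrying the zeros of the plant restricts a polynomially bounded deceiver's long-run second moments as much as all tests together. Under the hypotheses of Theorem 4, a filter missing one of these zeros does not.

The results are asymptotic and concern quadratic objectives. We have not treated finite-time detection delays, zeros on the unit circle (which include all plants that are not left-invertible), or attainability for a partially informed blue team.

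## Appendix

### A. Supporting Lemmas

A *stationary solution* is a centered stationary Gaussian process $(s_t,w_t,y_t)_{t\in\mathbb Z}$ satisfying (1), in which $w_t\sim\mathcal N(0,I)$ is independent of $\{s_j,w_{j-1}:j\le t\}$. It is *white* if the $y_t$ are i.i.d. $\mathcal N(0,I)$.

Read $\lambda$ as the delay operator. The Laurent coefficients of $L/\psi$ on the unit circle decay exponentially. By (2), every stationary solution therefore satisfies

$$s=\frac{L}{\psi}(\lambda)\,(\lambda Ew,\ y-Fw). \tag{8}$$

**Lemma 1.** *Consider a stationary solution, and let $\zeta_t=\sum_{k\ge0}\Phi^k\Lambda y_{t-1-k}$ for the zero filter. If $\mathbb Ey_ty_t^\top=I$ and $\mathbb Ey_t\zeta_t^\top=0$, then $X:=\mathbb Es_ts_t^\top$ belongs to $\mathcal R$. In particular, this holds for every white solution.*

*Proof.* Equations (3) are immediate. We prove the other two conditions.

*Step 1: the test as a divisibility condition.* For a polynomial $\pi=\sum_j\pi_j\lambda^j$ with all roots in $\mathbb D$, let $\mathcal F(\pi)$ be the space of sequences $(f_k)_{k\ge0}$ with $\sum_j\pi_jf_{k+j}=0$ for all $k\geq 0$. It is spanned by the sequences $(d/d\mu)^j\mu^k$, where $\mu$ is a root of multiplicity greater than $j$. Hence, for a bounded sequence $(b_k)$,

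$$\sum_kf_kb_k=0\ \ \forall f\in\mathcal F(\pi)\iff \pi\ \text{ divides }\ \sum_kb_k\lambda^k, \tag{9}$$

with divisibility understood among analytic functions on $\mathbb D$.

The blocks of $\zeta_t$ are the sums $\sum_kf_ky_{t-1-k}$, with $f$ running over a basis of $\mathcal F(\chi)$. Put

$$N_k:=\mathbb Es_ty_{t-1-k}^\top,\qquad N(\lambda):=\sum_{k\ge0}N_k\lambda^k,\qquad U(\lambda):=\sum_{k\ge0}\mathbb E[y_ty_{t-1-k}^\top]\lambda^k.$$

By the hypothesis and (9), $\chi$ divides $U$. The state block of $N_0$ is $J=J(X)$, and the state block of $N_{k+1}$ is $\bar AN_k$. Also $\bar CN=U$. Thus

$$PN=(J,U). \tag{10}$$

*Step 2: removing $U$.* Append one column of $(J,U)$ to $P$. By (10), all minors of order $n+m+1$ of the resulting matrix vanish. By linearity in the last column, the corresponding minors formed with $(J,0)$ are divisible by $\chi$. They are polynomials of degree at most $n$, and $\chi$ has $n+1$ roots in $\mathbb D$, so they vanish too. (If $p=m$, there are no such minors.)

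Since $P$ has full column rank over the rational functions, there is a rational matrix $N^\circ$ with

$$PN^\circ=(J,0). \tag{11}$$

*Step 3: the form of $N^\circ$.* Factor $\psi=\psi_-\psi_+$, with the roots of $\psi_-$ inside the unit circle and those of $\psi_+$ outside. Put

$$d:=n+1-\deg\psi_-,\qquad \chi_s(\lambda):=\lambda^d\psi_+(1/\lambda).$$

By (6), $\chi=\psi_-\chi_s$ up to a constant factor. Equations (2), (10) and (11) give $\psi(N-N^\circ)=L\,(0,U)$. Therefore $N^\circ$ is analytic on $\mathbb D$, and

$$\chi_s\ \text{ divides }\ N-N^\circ. \tag{12}$$

Since $\psi N^\circ=L\,(J,0)$ is a polynomial and $N^\circ$ has no pole in $\mathbb D$, the product $\psi_+N^\circ$ is a polynomial.

Let $\delta$ be a nonzero minor of $P$ of order $n+m$. By Cramer's rule, $\delta N^\circ$ is a polynomial of degree at most $n$. As $\psi$ divides $\delta$,

$$\deg(\psi_+N^\circ)\le n-\deg\psi_-=d-1.$$

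So the entries of the Taylor coefficients $(N_k^\circ)$ belong to $\mathcal F(\chi_s)\subseteq\mathcal F(\chi)$, and decay exponentially. By (11), their columns form silent sequences starting at the columns of $J$. Those columns therefore lie in $\mathcal V$, and $N_k^\circ=Q\Gamma^kJ$.

*Step 4: inequality (4).* The vector $\bar s_t:=\sum_kN^\circ_ky_{t-1-k}$ is a linear function of $\zeta_t$. The hypotheses give

$$\operatorname{Cov}\zeta_t=\Phi(\operatorname{Cov}\zeta_t)\Phi^\top+\Lambda\Lambda^\top,$$

so $\zeta_t$ has the covariance it would have if $y$ were white. Hence $\mathbb E\bar s_t\bar s_t^\top=\sum_kN_k^\circ N_k^{\circ\top}=W$. By (9) and (12),

$$\mathbb Es_t\bar s_t^\top=\sum_kN_kN_k^{\circ\top}=W.$$

Consequently $X-W=\operatorname{Cov}(s_t-\bar s_t)\succeq0$. ∎

**Lemma 2.** *For each $X\in\mathcal R$ there is a white solution with*

$$\mathbb Es_ts_t^\top=X,\qquad \mathbb Es_ty_{t-1-k}^\top=Q\Gamma^kJ(X)\quad(k\ge0).$$

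*In it, $s_t$ is a moving average of $(w_{t-1-k},d_{t-k})_{k\ge0}$ with exponentially decaying coefficients, where $d$ is an i.i.d. Gaussian sequence independent of $w$.*

*Proof.* Let $Y:=X-W\succeq0$ and $K:=Y_{ux}Y_{xx}^\dagger$, and take $d_t\sim\mathcal N(0,Y_{uu}-KY_{xx}K^\top)$. Consider the recursion

$$\tilde s_t=(\tilde x_t,K\tilde x_t+d_t),\qquad y_t=\bar C\tilde s_t+Fw_t,\qquad \tilde x_{t+1}=\bar A\tilde s_t+Ew_t-Jy_t.$$

If $\tilde x_t\sim\mathcal N(0,Y_{xx})$, then $\tilde s_t\sim\mathcal N(0,Y)$. We have $\bar CW=0$ and $W_{xx}=\bar AW\bar A^\top+JJ^\top$. Together with (3), these give

$$(\tilde x_{t+1},y_t)\sim\mathcal N\big(0,\operatorname{diag}(Y_{xx},I)\big).$$

So the recursion has a stationary version, in which $y$ is white and $\tilde s_t$ is uncorrelated with past outputs. Then

$$s_t:=\tilde s_t+\sum_{k\ge0}Q\Gamma^kJy_{t-1-k}$$

satisfies (1) and has the stated moments.

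For the last claim, write the recursion as $\tilde x_{t+1}=A_1\tilde x_t+B_1(w_t,d_t)$. Stationarity gives $\sum_kA_1^kB_1(A_1^kB_1)^\top\preceq Y_{xx}$, so $A_1^kB_1$ decays exponentially. Thus $\tilde x_t$ is a moving average of the required kind plus a stationary remainder $e_t$. The remainder is independent of $(w,d)$ and satisfies $e_{t+1}=A_1e_t$.

Its contribution to $y_t$ is $(C+DK)A_1^te_0$. Since $y$ is white, Bessel's inequality gives $\mathbb Ey_te_0^\top\to0$. The contribution therefore tends to zero in mean square, and vanishes by stationarity. So $y$ is a function of $(w,d)$. By (8) the same holds for $s$, and hence for $\tilde s$. It follows that $e_t=0$. ∎

For any filter, write $\mathbf x=(x,\zeta)$ and $\mathbf s=(x,\zeta,u)$. Equations (1) and (5) combine into

$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf Bu_t+\mathbf Ew_t,$$

with $\mathbf A$ stable. Let $\mathcal S$ be the set of matrices $\mathbf X\succeq0$ with the following property: if $\mathbf s_t$ has second moment $\mathbf X$ and is independent of $w_t$, then

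$$\mathbb E\mathbf x_{t+1}\mathbf x_{t+1}^\top=\mathbb E\mathbf x_t\mathbf x_t^\top,\qquad \mathbb Ey_ty_t^\top=I,\qquad \mathbb Ey_t\zeta_t^\top=0. \tag{13}$$

These equations are affine in $\mathbf X$. We write $X$ for the $(x,u)$ block of $\mathbf X$.

**Lemma 3.** *(a) For the zero filter, $\mathbf X\in\mathcal S$ implies $X\in\mathcal R$.*

*(b) For any filter and any perfectly stealthy controller with $\sup_t\mathbb E\|s_t\|^2<\infty$, all limit points of $T^{-1}\sum_{t<T}\mathbb E\mathbf s_t\mathbf s_t^\top$ lie in $\mathcal S$.*

*Proof.* (a) Under $\mathcal N(0,\mathbf X)$, write $u=\mathbf K\mathbf x+d$ with $d$ independent of $\mathbf x$. By (13), the feedback

$$u_t=\mathbf K\mathbf x_t+d_t, \tag{14}$$

with i.i.d. copies $d_t$ of $d$, has a stationary solution with second moment $\mathbf X$. Apply Lemma 1.

(b) The last two equations of (13) hold at every time. The first holds in the limit by telescoping. ∎

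**Lemma 4.** *Under Assumption 3 and $\mathsf H_0$, we have $(x_1,y_0)\sim\mathcal N(0,\operatorname{diag}(\Sigma,I))$.*

*Proof.* The vector $(y_t,\dots,y_{t+n-1})$ equals $\mathcal Ox_t$ plus a fixed linear function of $w_t,\dots,w_{t+n-1}$, where the observability matrix $\mathcal O$ is injective. Whiteness gives $\mathcal O(\operatorname{Cov}x_1-\Sigma)\mathcal O^\top=0$ and $\mathcal O\,\mathbb Ex_1y_0^\top=0$. ∎

### B. Proof of Theorem 1

The stationary solution with $u=0$ has output

$$h_t:=Fw_t+\sum_{k\ge0}CA^kEw_{t-1-k}.$$

This process is white, because it is stationary and the honest output approaches it in mean square. So $\mathcal R$ is nonempty by Lemma 1. It is closed by definition, and bounded by Lemma 2 and (8).

Fix $X\in\mathcal R$. We switch on the solution of Lemma 2 slowly.

*The controller.* The blue team first samples a fictitious past $(w_t)_{t<0}$. Put $x_0^h:=\sum_kA^kEw_{-1-k}$. The sequences $(CA^tx_0)_{t\ge0}$ and $(CA^tx_0^h)_{t\ge0}$ have the same Gaussian law, since adding the same independent process makes each of them white. The blue team samples the past conditionally on these two sequences being equal. Then $(w_t)_{t\in\mathbb Z}$ is i.i.d., and the honest output equals $h_t$ for $t\ge0$.

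Let $(u^\circ,y^\circ)$ be the solution of Lemma 2 driven by $w$. Let $(u^\bullet,y^\bullet,h^\bullet)$ be an independent simulated copy of $(u^\circ,y^\circ,h)$. For an integer $N$, put

$$\theta_t=\frac\pi2\min\Big\{\frac{\max(t,0)}N,1\Big\},\qquad \sigma_t=\sin\theta_t,\qquad \gamma_t=\cos\theta_t,$$

and apply

$$u_t=\sigma_t^2u^\circ_t+\sigma_t\gamma_tu_t^\bullet .$$

For $t\ge N$ we have $u_t=u_t^\circ$. Stability of $A$ and the ergodic theorem give $\hat X_T\to X$ almost surely.

*Stealth.* Let $H_0=D$ and $H_k=CA^{k-1}B$ for $k\ge1$. The output is $y_t=\tilde y_t+e_t$, where

$$\tilde y_t=\gamma_t^2h_t+\sigma_t^2y_t^\circ+\sigma_t\gamma_t(y_t^\bullet-h_t^\bullet),$$

$$e_t=\sum_{k\ge0}H_k\big[(\sigma_{t-k}^2-\sigma_t^2)u^\circ_{t-k}+(\sigma_{t-k}\gamma_{t-k}-\sigma_t\gamma_t)u^\bullet_{t-k}\big].$$

We have

$$\sum_t(\theta_t-\theta_{t-k})^2\le\frac{\pi^2k^2}{4N}. \tag{15}$$

Minkowski's inequality then gives $\sum_t\mathbb E\|e_t\|^2=O(1/N)$.

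Let $S_k:=\mathbb Ey^\circ_th_{t-k}^\top$, which decays exponentially in $|k|$. Since $h$ and $y^\circ$ are white and $\gamma_t^4+\sigma_t^4+2\sigma_t^2\gamma_t^2=1$,

$$\mathbb E\tilde y_t\tilde y_j^\top=\mathbb I_{t=j}I+\sin(\theta_t-\theta_j)\big(\sigma_t\gamma_jS_{t-j}-\sigma_j\gamma_tS_{j-t}^\top\big).$$

Stack the first $T$ outputs. By (15), $\|\operatorname{Cov}\tilde y-I\|_F^2=O(1/N)$, uniformly in $T$. Moreover,

$$\|\mathbb E\tilde ye^\top\|_F^2\le\|\operatorname{Cov}\tilde y\|_2\,\mathbb E\|e\|^2,\qquad \|\operatorname{Cov}e\|_F\le\mathbb E\|e\|^2.$$

So $y$ is centered Gaussian with covariance $I+\Delta$, where $\|\Delta\|_F^2=O(1/N)$ uniformly in $T$. For large $N$, its Kullback–Leibler divergence from the honest law is

$$\tfrac12\big(\operatorname{Tr}\Delta-\log\det(I+\Delta)\big)\le\tfrac12\|\Delta\|_F^2.$$

By Pinsker's inequality, the controller is $\eta$-stealthy when $N$ is large. ∎

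### C. Proof of Theorem 2

(a) The matrix $R(z)$ is injective on the closed unit disc. The construction used for (2) gives a left inverse that is analytic on a neighborhood of that disc. With $z$ as the forward shift, a stationary solution satisfies $R(z)s=(-Ew,y-Fw)$. Hence

$$s_t+\sum_{k\ge0}\Xi_kw_{t+k}=\sum_{k\ge0}\Psi_ky_{t+k},$$

with exponentially decaying coefficients that depend only on the plant. The two terms on the left are independent. For a white solution it follows that

$$X=\sum_k\Psi_k\Psi_k^\top-\sum_k\Xi_k\Xi_k^\top.$$

By Lemma 2, $\mathcal R$ has one element, which must be the honest one.

(b) Suppose no zero lies in $\mathbb D$. By Lemma 3 and part (a), every perfectly stealthy controller with bounded second moments has $T^{-1}\sum_{t<T}\mathbb E\|u_t\|^2\to0$.

Conversely, suppose $\mathcal V\neq\{0\}$. Let the columns of $V$ be a basis of $\mathcal V$ with $V^\top\Sigma^{-1}V=I$, and let $g_t$ be private i.i.d. standard Gaussian vectors. Starting from $x_0^-=x_0$ and $\delta_{-1}=0$, define

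$$\begin{aligned}
\nu_t&=V(V^\top\Sigma^{-1}x_t^--g_t), & x_t^+&=x_t^--\nu_t, & x_{t+1}^-&=Ax_t^++Ew_t,\\
\delta_t&=\Gamma\delta_{t-1}+\nu_t, & u_t&=G\delta_t .
\end{aligned}$$

Since $\bar AQ=\Gamma$ and $\bar CQ=0$, induction gives

$$x_t=x_t^++\delta_t,\qquad y_t=Cx_t^++Fw_t.$$

Suppose $x_t^-\sim\mathcal N(0,\Sigma)$ is independent of past outputs. Then so is $x_t^+$, whose covariance is $(\Sigma-VV^\top)+VV^\top$. By Lemma 4, $(x_{t+1}^-,y_t)$ has law $\mathcal N(0,\operatorname{diag}(\Sigma,I))$, and it is independent of past outputs. By induction, $y$ has exactly the honest law.

Second moments are bounded because $\operatorname{Cov}\nu_t=2VV^\top$ and $\Gamma$ is stable. Finally, $\delta_t+Vg_t$ is independent of $g_t$, so

$$\mathbb Eu_tu_t^\top\succeq(GV)(GV)^\top. \tag{16}$$

If $GV$ were zero, $\mathcal V$ would be an $A$-invariant subspace of $\ker C$, contrary to observability. ∎

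### D. Proof of Theorem 3

Under $\mathsf H_0$, $M_T$ is a martingale whose increments have uniformly bounded sixth moments. Burkholder's inequality gives $\mathbb E\|M_T\|^6\le C_0T^3$. Therefore

$$\mathbb P_{\mathsf H_0}(\tau_*<\infty)\le C_0c^{-6}\sum_{T\ge1}T^{-3/2},$$

which is at most $a$ for large $c$.

Now fix a controller and work on the stated event. There,

$$\frac1T\sum_{t<T}y_ty_t^\top\to I,\qquad \frac1T\sum_{t<T}y_t\zeta_t^\top\to0. \tag{17}$$

Also $T^{-1}\sum_{t<T}w_tw_t^\top\to I$ almost surely.

Call a sequence $(b_t)$ *tame* if $\sum_{t<T}\|b_t\|^2=O(T)$ and $\|b_t\|^2=o(t)$. Both $y$ and $w$ are tame. Convolution with exponentially decaying two-sided coefficients preserves tameness, by the Cauchy–Schwarz inequality and dominated convergence. In particular, $\zeta$ is tame.

Extend all signals by zero to negative times. Then

$$P(\lambda)s=(x_0\mathbb I_{t=0}+\lambda Ew,\ y-Fw).$$

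As $s$ grows at most polynomially, we may convolve both sides with $L/\psi$. It follows that $s$ is tame. If all zeros lie in $\mathbb D$, the Laurent series of $L/\psi$ has finitely many negative powers. All the convolutions are then finite sums, and no growth condition is needed.

The vector $\mathbf s_t$ is determined before $w_t$ is drawn. The strong law for martingale transforms [15, Lemma 2] states that

$$\sum_{t<T}w_t\mathbf s_t^\top=o\Big(\sum_{t<T}\|\mathbf s_t\|^2\Big)+O(1)\quad\text{almost surely},$$

and the right side is $o(T)$ here.

The matrices $T^{-1}\sum_{t<T}\mathbf s_t\mathbf s_t^\top$ are bounded. Let $\mathbf X$ be a limit point. Expand the averages of $\mathbf x_{t+1}\mathbf x_{t+1}^\top$, $y_ty_t^\top$ and $y_t\zeta_t^\top$ using the dynamics. The cross terms with $w_t$ vanish in the limit, and so does $\|\mathbf x_T\|^2/T$. With (17), this shows that $\mathbf X$ satisfies (13). By Lemma 3(a), $X\in\mathcal R$. Hence $\operatorname{dist}(\hat X_T,\mathcal R)\to0$. ∎

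### E. Proof of Theorem 4

Restricting $\zeta$ to its reachable subspace, we may assume that $(\Phi,\Lambda)$ is controllable. Let $\mathcal S$ refer to this filter. By Lemma 4, the honest element of $\mathcal S$ is

$$\mathbf X^h=\operatorname{diag}(\Sigma,\Sigma_\zeta,0),\qquad \Sigma_\zeta\succ0,$$

and $J(X^h)=0$. Its range is $\mathcal H:=\{\mathbf s:u=0\}$. Subspaces are complexified where needed.

We first find $\mathbf X\in\mathcal S$ with $X\notin\mathcal R$, and then build the controller.

*Step 1: the case $|z|>1$.* Let $q=(v,f)\ne0$ lie in $\ker R(z)$, with $q$ real if $z$ is real. Stability of $A$ gives $f\neq0$. By hypothesis, $1/z$ is not an eigenvalue of $\mathbf A$. Define

$$\mathbf q=(v,0,f),\qquad \mathbf g=\big((z^{-1}I-\mathbf A)^{-1}\mathbf B\bar f,\ \bar f\big),\qquad \Delta=\operatorname{Re}(\mathbf q\mathbf g^\top+\mathbf g\mathbf q^\top),$$

where $\bar f$ is the complex conjugate of $f$.

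One noise-free step multiplies the state of $\mathbf q$ by $z$ and the state of $\mathbf g$ by $1/z$. The output and the $\zeta$ component of $\mathbf q$ vanish. So $\Delta$ solves the homogeneous version of (13).

The vector $\mathbf h:=\mathbf g-\bar{\mathbf q}$ lies in $\mathcal H$. For real $\xi$,

$$\xi^\top\Delta\xi=2|\xi^\top\mathbf q|^2+2\operatorname{Re}\big[(\xi^\top\mathbf q)(\xi^\top\mathbf h)\big]\ge-\tfrac12|\xi^\top\mathbf h|^2.$$

Hence $\mathbf X:=\mathbf X^h+\epsilon\Delta$ lies in $\mathcal S$ for small $\epsilon>0$.

Let $o$ be the noise-free output at $\mathbf g$. It is nonzero because $1/z$ is not a zero. We have

$$J(X)=\epsilon\operatorname{Re}(zvo^\top).$$

Choose $j$ with $o_j\ne0$. The $j$th column of $J(X)$ starts the unbounded silent sequence $\epsilon\operatorname{Re}(z^{k+1}o_jq)$. Silent sequences are determined by their initial states, so this column is not in $\mathcal V$. Thus $X\notin\mathcal R$.

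*Step 2: the case $0<|z|<1$.* Suppose, for a contradiction, that $X\in\mathcal R$ for every $\mathbf X\in\mathcal S$. We construct an affine function whose absolute value has no maximum on the compact set $\mathcal R$.

*An element of large range.* Apply Lemma 3(b) to the controller of Appendix C, and let $\mathbf X^\circ\in\mathcal S$ be the average of a resulting limit point and $\mathbf X^h$. By (16),

$$\operatorname{range}\mathbf X^\circ\supseteq\{\mathbf s:u\in G\mathcal V\}. \tag{18}$$

*The affine function.* In what follows, take all vectors and functionals real if $z$ is real. Let $v_0$ be an eigenvector of $\Gamma$ for $z$, and put $f:=Gv_0$. Observability gives $f\neq0$.

Let $\mathbf g_k$ be the noise-free trajectory of $\mathbf s$ from the zero state, under the input $u_0=f$ and $u_k=0$ for $k\ge1$. Let $o_k$ be its output. Since $1/z$ is not a zero,

$$o:=\sum_{k\ge0}z^ko_k=\big[D+C(z^{-1}I-A)^{-1}B\big]f\ne0.$$

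Choose a vector $e$ with $z\,o^\top e=1$. Let $\Pi$ be the spectral projection of $\Gamma$ at $z$. Let $\omega\neq0$ be a linear functional on $\mathcal V$ with $\omega\Gamma=z\omega$, so that $\omega\Pi=\omega$. On $\mathcal R$, define

$$\ell(X):=\operatorname{Re}\,\omega\big(J(X)e\big).$$

*Perturbations.* For $v\in\operatorname{range}\Pi$, put

$$\mathbf q_k:=(\Gamma^kv,\ 0,\ G\Gamma^kv),\qquad \Delta(v):=\operatorname{Re}\sum_{k\ge0}\big(\mathbf q_k\mathbf g_k^\top+\mathbf g_k\mathbf q_k^\top\big).$$

Both sequences are decaying noise-free trajectories. The state of $\mathbf g_0$ is zero, and the output and $\zeta$ component of each $\mathbf q_k$ vanish. So $\Delta(v)$ solves the homogeneous version of (13).

Adding $\epsilon\Delta(v)$ changes $J$ by $\epsilon\operatorname{Re}\sum_k\Gamma^{k+1}v\,o_k^\top$. It therefore changes $\ell$ by

$$\epsilon\,c_z\operatorname{Re}\omega(v). \tag{19}$$

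Here $c_z=1$ for real $z$. For nonreal $z$, $c_z=\frac12$, because $\omega$ annihilates the conjugate of $v$.

By (18), the range of $\Delta(v)$ lies in that of $\mathbf X^\circ$. So $\mathbf X^\circ+\epsilon\Delta(v)\in\mathcal S$ for small $|\epsilon|$. By (19) and our supposition, $\ell$ is not identically zero on $\mathcal R$.

*Improving a maximizer.* Let $X$ maximize $|\ell|$ on $\mathcal R$. Take the white solution of Lemma 2, let $\mathbf X\in\mathcal S$ be its augmented second moment, and set $v:=\Pi J(X)e$. Then $\operatorname{Re}\omega(v)=\ell(X)\neq0$.

We claim that every $\mathbf q_k$ lies in the range of $\mathbf X$. For a polynomial $\pi=\sum_j\pi_j\lambda^j$, consider the scalar $\varrho=\sum_j\pi_j\,e^\top y_{t-1-j}$. Lemma 2 and whiteness give

$$\mathbb E[s_t\varrho]=Q\pi(\Gamma)J(X)e,\qquad \mathbb E[\zeta_t\varrho]=\pi(\Phi)\Lambda e.$$

Because $z$ is not an eigenvalue of $\Phi$, Hermite interpolation provides $\pi$ with $\pi(\Gamma)=\Gamma^k\Pi$ and $\pi(\Phi)=0$. Then $\mathbf q_k=\mathbb E[\mathbf s_t\varrho]$, which lies in the range of $\mathbf X$, as claimed.

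The vectors $\mathbf g_k$ lie in the range of $\mathbf X^\circ$ by (18). By the Cauchy–Schwarz inequality, there is a constant $C_1$ such that

$$|\xi^\top\Delta(v)\xi|\le2C_1\sqrt{(\xi^\top\mathbf X\xi)(\xi^\top\mathbf X^\circ\xi)}\qquad\text{for all real }\xi.$$

Consequently

$$\mathbf X_\epsilon:=\frac{\mathbf X+\epsilon\Delta(v)+C_1^2\epsilon^2\mathbf X^\circ}{1+C_1^2\epsilon^2}$$

is positive semidefinite and satisfies (13). By our supposition, $X_\epsilon\in\mathcal R$. But (19) gives

$$\ell(X_\epsilon)=(1+c_z\epsilon)\,\ell(X)+O(\epsilon^2),$$

which contradicts maximality for small $\epsilon>0$.

*Step 3: the controller.* In both cases there is $\mathbf X\in\mathcal S$ with $X\notin\mathcal R$. Since $\mathcal R$ is closed and $\mathcal S$ is convex, we may mix in a small amount of $\mathbf X^h$ and assume that $\operatorname{range}\mathbf X\supseteq\mathcal H$. The state block $\mathbf S$ of $\mathbf X$ is then positive definite.

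Use the feedback (14), and put $\mathbf A_K=\mathbf A+\mathbf B\mathbf K$. By (13),

$$\mathbf S=\mathbf A_K\mathbf S\mathbf A_K^\top+\mathbf B(\operatorname{Cov}d)\mathbf B^\top+\mathbf E\mathbf E^\top.$$

Suppose $\xi^*\mathbf A_K=\mu\xi^*$ with $\xi\ne0$ and $|\mu|\ge1$. The last equation forces $\xi^*\mathbf Bd=0$ almost surely. Then $\xi^*(\mathbf A\mathbf x+\mathbf Bu-\mu\mathbf x)$ vanishes on the range of $\mathbf X$, and in particular on $\mathcal H$. This gives $\xi^*\mathbf A=\mu\xi^*$, contradicting the stability of $\mathbf A$. So $\mathbf A_K$ is stable.

The closed loop is thus an ergodic Gaussian system with nonsingular stationary covariance $\mathbf S$. After finitely many steps, its state law is absolutely continuous with respect to the stationary law. The ergodic theorem therefore applies from the actual initial condition, and $\hat X_T\to X\notin\mathcal R$ almost surely.

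By (13), the stationary law of $(\zeta_t,y_t)$ is $\mathcal N(0,\operatorname{diag}(\Sigma_\zeta,I))$, which is the honest one. This proves (a) and (b). ∎

### F. Proof of Corollary 2

Take the white solution for $X\in\mathcal R$. The variance of $\beta_t+Y_t$ equals that of $Y_t$, so $\beta_t=0$.

Let $\iota_t=o_t-k_r\hat{\mathbf v}_t$ be the first innovation. The noises $\xi_j$ with $j\ge t$ are independent of $\iota_t$. Hence

$$\mathbb E\bar{\mathbf v}_t\iota_{t-k}=\phi^k\,\mathbb E\bar{\mathbf v}_t\iota_t\qquad(k\ge0).$$

The honest value of $\mathbb E\bar{\mathbf v}_t\iota_t$ is $k_r\Sigma\neq0$. So all these correlations equal one number $\kappa$ times their honest values.

Both $o_t$ and $\hat{\mathbf v}_t$ are fixed causal filters of the white sequence $\iota$. Their variances are therefore honest, and their correlations with $\bar{\mathbf v}_t$ are multiplied by $\kappa$. With $b_t:=k_r\bar{\mathbf v}_t+u_t^\alpha=o_t-Z_t$, this gives

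$$\mathbb Eb_t^2=k_r^2\sigma^2,\qquad \mathbb Eb_t\bar{\mathbf v}_t=\kappa k_r\sigma^2,$$

$$\mathbb E\hat{\mathbf v}_t^2=\sigma^2-\Sigma,\qquad \mathbb E\hat{\mathbf v}_t\bar{\mathbf v}_t=\kappa(\sigma^2-\Sigma).$$

The first pair implies $|\kappa|\le1$ and $\mathbb E(u_t^\alpha)^2=2(1-\kappa)k_r^2\sigma^2$. Completing the square in the Bellman equation gives

$$\Delta_{\rm cost}=\tfrac12(R_\alpha+\rho)\,\mathbb E(u^\alpha_t)^2+\tfrac12R_\beta\,\mathbb E\beta_t^2,$$

which is the stated value. The second pair gives $\Delta_{\rm error}$.

To attain a given $\kappa$, let $\bar{\mathbf v}'$ be an independent copy of the reference, and control honestly for the reference $\kappa\bar{\mathbf v}+\sqrt{1-\kappa^2}\,\bar{\mathbf v}'$. This process has the same law as $\bar{\mathbf v}$, so the controller is perfectly stealthy. It multiplies every correlation between the observations and the true reference by $\kappa$. ∎
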